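\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\jj}{\mathfrak{j}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Hybrid coupling rules for anonymous heterogeneous oscillators on connected graphs: uniform global practical and nearly time-optimal synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
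\maketitle

\begin{abstract}
We consider the distributed synchronization of first-order phase oscillators with unknown, bounded, heterogeneous frequencies. Mariano, Bertollo, Postoyan and Zaccarian obtained uniform global practical synchronization on trees by hybrid coupling, and left graphs with cycles open. We present a hybrid rule that ensures this property on every connected undirected graph, and under piecewise constant switching among such graphs. The rule uses no leader, no identifiers, no randomization and no information on the graph or its size, and its memory may be initialized arbitrarily. Each node measures its absolute phase, stores a fixed number of bits and one timer with a common rate parameter, and communicates instantaneously with its neighbours. With a relay coupling bounded by $\kappa$, the same mechanism gives exact synchronization on all strongly connected digraphs as soon as $2\kappa$ exceeds the frequency mismatch. This threshold is optimal. The settling time is bounded independently of the network, and can be tuned arbitrarily close to the best worst-case time achievable by a centralized controller with the same bound.
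\end{abstract}

\section{Introduction}

Networks of phase oscillators, of which the Kuramoto model is the best known instance, describe generators in power grids, distributed clocks and groups of vehicles \cite{DB}. In engineering applications the coupling is a design choice. One then wants the phases to agree from every initial condition, at a rate that is uniform over these conditions, despite differences among the natural frequencies.

The main obstacle is the topology of the circle. The phase mismatches along a cycle of the graph may add up to a nonzero multiple of $2\pi$, and the coupling actions may then balance away from synchronization. Reshaping the coupling function according to the network size \cite{SS,MT}, or adding auxiliary consensus variables \cite{SSS}, gives almost global convergence for identical oscillators. Randomized rules give convergence with probability one \cite{SS,STH}. These guarantees do not bound the transient of all solutions.

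Such a bound was obtained by Mariano, Bertollo, Postoyan and Zaccarian \cite{MBPZ}. Their main theorem is a global practical $\KL$ estimate for leaderless heterogeneous oscillators with hybrid coupling, which they strengthen to prescribed finite-time stability for discontinuous couplings. The graph must be a fixed undirected tree. Their rule fails on a triangle \cite[Sec.~5.2]{MBPZ}, and they list graphs with cycles as an open direction. Acyclic graphs are also assumed in the hybrid attitude and pose synchronization results of \cite{MSSAT} and of the recent work \cite{Lin}, while \cite{Bosso} allows cycles but relies on a leader. Extracting a spanning tree beforehand is only a partial remedy: the tree is lost when one of its links fails, and anonymous deterministic nodes cannot in general compute one \cite{Angluin}.

In this work, we remove the tree assumption. Theorem~\ref{thm:main} establishes a practical $\KL$ estimate of the form of \cite[Thm.~1]{MBPZ} on every connected undirected graph, possibly switching. As in \cite{MBPZ}, it holds for every coupling gain and every admissible coupling function, its residual term depends on the frequencies only through their mismatch, and the rule does not depend on the number of nodes. Its transient term depends on the initial state only through the phase disagreement, whatever the initial memory. Theorem~\ref{thm:ft} gives synchronization in prescribed time for discontinuous coupling functions and large gains. Theorem~\ref{thm:relay} treats a relay coupling on strongly connected, possibly switching, digraphs. Its gain condition and settling time do not depend on the network, and Proposition~\ref{prop:lower} shows that the former is optimal and the latter nearly so. The price is a richer communication layer, described in Remark~\ref{rem:cost}.

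The idea is to couple lifts of the phases to a circle three times longer. A set of timers, which expire together from any initial condition, lets the nodes periodically learn which sectors of that circle are occupied. They then re-select their lifts, but only when this shortens the occupied arc. Several ingredients are borrowed. The oscillator model, the unwinding jumps and the class of coupling functions come from \cite{MBPZ}. Hysteretic selection of lifts is used in \cite{MSSAT,MST}, and counting modulo a multiple of the period is used in self-stabilizing clock synchronization \cite{CP1}. The relay law is due to Cort\'es \cite{Cortes} on the real line. Waiting for the neighbour with the largest remaining time is a known idea in simultaneous arrival control, see, e.g., \cite{Xiao}.

The closest results allowing cycles without a leader concern identical pulse-coupled clocks, whose phases can be reset. Poveda and Teel \cite{PT} synchronize them globally on strongly connected digraphs by cascades of resets, from which we take the propagation of our restarts. Their thresholds are of order $1/n$ for $n$ nodes, a dependence removed in \cite{JPC} for rooted acyclic digraphs or by randomization. Here the phases never jump, the frequencies differ, and no threshold depends on $n$. In synchronous rounds, self-stabilizing clock synchronization on all networks is impossible with a fixed finite memory \cite{CP2}. That result does not apply to our model, which has real-valued timers and instantaneous cascades.

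After the preliminaries of Section~\ref{sec:prel}, we describe the rule in Section~\ref{sec:model} and regularize it in Section~\ref{sec:reg}. Sections~\ref{sec:as} and~\ref{sec:ft} contain the asymptotic and finite-time results. The technical propositions are proved in Section~\ref{sec:proofs}, and a combinatorial lemma in the Appendix.

\section{Preliminaries}
\label{sec:prel}

\noindent\textbf{Notation.}
We write $\Z_m$ for $\{0,\dots,m-1\}$ with addition modulo $m$, and $\boldsymbol 0$, $\boldsymbol 1$ for the vectors of zeros and ones. We set $\sign(0)=0$. For $s\in\R$, $|s|_{2\pi}$ is the distance from $s$ to $2\pi\Z$, and $\langle s\rangle$ is the representative of $s$ modulo $6\pi$ in $[-3\pi,3\pi)$. The Krasovskii regularization of a bounded function $f$ is $\widehat f(s):=\bigcap_{a>0}\overline{\mathrm{co}}\{f(s'):|s'-s|\le a\}$.

The \emph{range} of $z\in\R^n$ is $\ran(z):=\max_i z_i-\min_i z_i$. Given $P>0$, a \emph{$P$-lift} of $\varphi\in\R^n$ is an element of $\varphi+P\Z^n$. The \emph{spread} $d_P(\varphi)\in[0,P)$ is the smallest range of a $P$-lift, and a lift attaining it is \emph{optimal}. We have
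\begin{equation}
\label{eq:lip}
|d_P(\varphi+v)-d_P(\varphi)|\le \ran(v),\qquad \forall v\in\R^n .
\end{equation}
Two $P$-lifts of range less than $P/2$ differ by a multiple of $\boldsymbol 1$. Hence, while $d_P(\varphi)<P/2$, an absolutely continuous $\varphi(\cdot)$ locally has an optimal lift with the same derivative. If $z(\cdot)$ is absolutely continuous, then for almost all $t$
\begin{equation}
\label{eq:max}
z_i(t)=\max_j z_j(t)\quad\Longrightarrow\quad \dot z_i(t)=\tfrac{d}{dt}\max_j z_j(t),
\end{equation}
because the nonnegative function $\max_j z_j-z_i$ vanishes at $t$. The same holds for the minimum.

\smallskip
\noindent\textbf{Background on graph theory.}
A digraph $\G$ on $\V=\{1,\dots,n\}$, $n\ge2$, is given by the sets $\N_i\subset\V\setminus\{i\}$ of nodes from which $i$ receives information. It is \emph{strongly connected} if every nonempty proper subset of $\V$ contains a node with a neighbour outside that subset. It is \emph{undirected} if $j\in\N_i$ implies $i\in\N_j$, and we then simply say \emph{connected}. A \emph{switching graph} is a right-continuous, piecewise constant map $t\mapsto\G(t)$ with finitely many switches in each bounded interval. No dwell time is required, and constant graphs are included. It has one of the above properties if $\G(t)$ has it for all $t\geq0$.

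\smallskip
\noindent\textbf{Background on hybrid systems.}
We use the solutions, hybrid times $(t,\jj)$ and comparison functions of \cite{GST}. The hybrid basic conditions (HBC) require closed flow and jump sets, and outer semicontinuous, locally bounded flow and jump maps with nonempty values on these sets, convex for the flow map \cite[As.~6.5]{GST}. A compact set $\A$ is uniformly globally asymptotically stable (UGAS) if, for some $\beta\in\KL$, all solutions satisfy $|x(t,\jj)|_\A\le\beta(|x(0,0)|_\A,t+\jj)$, where $|x|_\A$ is the distance to $\A$.

\section{Oscillators with hybrid coupling}
\label{sec:model}

\subsection{Flow dynamics}

Following \cite{MBPZ}, we fix $\delta\in(0,\pi)$ and let the phase $\theta_i\in[-\pi-\delta,\pi+\delta]$ of node $i$ obey
\begin{equation}
\label{eq:plant}
\dot\theta_i=\omega_i+\kappa u_i,\qquad \omega\in\Omega:=\{\omega\in[-\overline\omega,\overline\omega]^n:\ \ran(\omega)\le\Delta\}.
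\end{equation}
Here $\kappa>0$ is the coupling gain, and the unknown frequencies may depend on time and on the phases. The mismatch $\Delta\ge0$ and the bound $\overline\omega\ge\Delta/2$ are not used by the rule.

Each node has a counter $k_i\in\Z_3$, which defines its \emph{lifted phase} $\varphi_i:=\theta_i+2\pi k_i$, understood modulo $6\pi$. We use the coupling functions of \cite[Property~1]{MBPZ}, restricted to $[-\pi,\pi]$.

\begin{property}
\label{pr:sigma}
Function $\sigma:[-\pi,\pi]\to\R$ is odd, bounded and piecewise continuous, and $\sigma(s)\ge\alpha(s)$ on $(0,\pi]$ for some $\alpha\in\K$.
\end{property}

Decreasing $\alpha$ if needed, we assume $\alpha(s)\le s$. We extend $\sigma$ to the odd, $6\pi$-periodic function
\begin{equation}
\label{eq:psi}
\psi(s):=\begin{cases}\sigma(s), & |s|\le\pi,\\ \sign(s)\,|s|_{2\pi}, & \pi<|s|<3\pi,\\ 0,& |s|=3\pi,\end{cases}
\end{equation}
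and set $c:=\sup|\psi|\ge\pi$. Thus $\psi$ attracts the lifted phases to each other, but it is weak when two close phases have different lifts. We study the \emph{edge coupling}, for undirected graphs, and the \emph{relay coupling}, for digraphs, given respectively by
\begin{align}
u_i&=\sum_{j\in\N_i}\psi(\varphi_j-\varphi_i), \label{eq:edge}\\
u_i&=\sign\Big(\sum_{j\in\N_i}\langle\varphi_j-\varphi_i\rangle\Big). \label{eq:relay}
\end{align}

Each node also has a timer $y_i\in[0,1]$. Given a rate $\rho>0$, and with the convention $0/0=1$, it obeys
\begin{equation}
\label{eq:timer}
\dot y_i=\rho\Big(m_i-y_i-\frac{y_i}{m_i}\Big),\qquad m_i:=\max_{j\in\N_i\cup\{i\}}y_j .
\end{equation}
The largest timer decreases at rate $\rho$, while a timer is repelled from zero as long as a neighbouring one is positive.

\subsection{Jump dynamics}

Fix an integer $L\ge8$, let $h:=2\pi/L\le\pi/4$, and define the \emph{sectors} $I_a:=[ah,(a+1)h]+6\pi\Z$, $a\in\Z_{3L}$. For a nonempty $S\subset\Z_{3L}$, let $\ell(S)$ be the smallest number of cyclically consecutive residues covering $S$, and let
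\begin{equation}
\label{eq:lstar}
\ell^\star(S):=\min_{r:S\to\Z_3}\ \ell\big(\{a+Lr(a):a\in S\}\big).
\end{equation}
We define $r_S:S\to\Z_3$ as the zero map if $\ell(S)\le\ell^\star(S)+2$, and as a fixed minimizer in \eqref{eq:lstar} otherwise. This finite table is the same at all nodes and depends only on $L$. Note that $r_S=0$ when $S$ is a singleton. The next lemma, proved in the Appendix, explains its purpose.

\begin{lemma}
\label{lem:table}
Let $\varphi\in\R^n$, $\varphi_i\in I_{s_i}$ for all $i$, $S=\{s_1,\dots,s_n\}$ and $\varphi_i^+:=\varphi_i+2\pi r_S(s_i)$. Then $d_{6\pi}(\varphi^+)\le\min\{d_{2\pi}(\varphi)+4h,\,2\pi+2h\}$. Moreover, either $\varphi^+=\varphi$ or $d_{6\pi}(\varphi^+)\le d_{6\pi}(\varphi)-h$.
\end{lemma}

To compute $\varphi^+$ in a distributed way, node $i$ stores a sector $s_i$ and a set $S_i$, with $s_i\in S_i\subset\Z_{3L}$. It has three kinds of jumps, in which the variables that are not mentioned remain unchanged.

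An \emph{unwinding} keeps $\theta_i$ in its domain without changing $\varphi_i$ modulo $6\pi$:
\begin{equation}
\label{eq:unwind}
\theta_i^+=\theta_i-2\pi\sign(\theta_i),\quad k_i^+=k_i+\sign(\theta_i),\qquad\text{if }|\theta_i|=\pi+\delta .
\end{equation}
A \emph{restart} raises the timer in one of two ways and records the current sector:
\begin{equation}
\label{eq:restart}
\begin{gathered}
y_i^+=1\ \text{ if } y_i=0,\qquad\text{or}\qquad y_i^+=y_j\ \text{ if } j\in\N_i,\ y_i\le\tfrac13,\ y_j\ge\tfrac23,\\
\text{and in both cases}\quad s_i^+\in\{a:\varphi_i\in I_a\},\quad S_i^+=\{s_i^+\}.
\end{gathered}
\end{equation}
A \emph{merge} collects the sectors known to a neighbour and updates the counter:
\begin{equation}
\label{eq:merge}
\begin{gathered}
S_i^+=S_i\cup S_j,\qquad k_i^+=k_i+r_{S_i^+}(s_i)-r_{S_i}(s_i),\\
\text{if } j\in\N_i,\quad \min\{y_i,y_j\}\ge\tfrac23,\quad S_j\not\subset S_i .
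\end{gathered}
\end{equation}

\subsection{Overall model}

The state $x:=(\theta_i,k_i,y_i,s_i,S_i)_{i\in\V}$ ranges over a compact set $X$, the discrete components being encoded by integers. The jump set $D\subset X$ consists of the states where at least one of \eqref{eq:unwind}--\eqref{eq:merge} is enabled. The set $G(x)\subset X$ collects the outcomes of all single enabled jumps, so that simultaneous jumps are executed in any order. The flow set $C$ is the closure of $X\setminus D$. We measure the disagreement of the phases and of their lifts by
\[
d(x):=d_{2\pi}(\theta)=d_{2\pi}(\varphi),\qquad \Lambda(x):=d_{6\pi}(\varphi).
\]
Thus $d(x)$ is the length of the shortest arc containing all the phases. No jump changes it, so along a solution we write $d(t):=d(x(t,\jj))$. Every $6\pi$-lift is a $2\pi$-lift, whence $d\le\Lambda$.

\begin{remark}
\label{rem:cost}
The rule is \emph{anonymous}: all nodes run the same law, which involves only their own state and the unordered states of their neighbours. With $L=8$, the variables $(k_i,s_i,S_i)$ fit in $31$ bits. The phases must be measured from a common origin, and the nodes share the parameter $\rho$. Compared with \cite{MBPZ}, they also exchange $k_i$, $y_i$ and $S_i$, and periodically execute a cascade of at most $n(3L+1)$ local jumps, which takes no time in the hybrid model.
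\end{remark}

\section{Regularized hybrid dynamics}
\label{sec:reg}

Since the flow equations are discontinuous, we replace them by inclusions. For the edge coupling, let $U(x)$ be the set of vectors $u$ with
\[
u_i=\sum_{j\in\N_i}w_{ij},\qquad w_{ij}=-w_{ji}\in\widehat\psi(\varphi_j-\varphi_i).
\]
For the relay coupling, let $U(x)\subset[-1,1]^n$ be the product of the Krasovskii regularizations, with respect to $\theta$, of the functions in \eqref{eq:relay}. Let $Y(y)$ be the set of $v\in\R^n$ such that $v_i$ is the right-hand side of \eqref{eq:timer} if $m_i>0$, $v_i\in[-\rho,0]$ if $m_i=0$, and $\sum_iv_i\le-\rho$ if $y=\boldsymbol 0$. We study
\begin{equation}
\label{eq:H}
\left\{\begin{aligned}
&\dot\theta\in\Omega+\kappa U(x),\quad \dot y\in Y(y), && x\in C,\\
&x^+\in G(x), && x\in D,
\end{aligned}\right.
\end{equation}
with the discrete variables constant during flows. Its solutions include those of the model of Section~\ref{sec:model}. For a switching graph, the data used at time $t$ are those of $\G(t)$.

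\begin{lemma}
\label{lem:hbc}
For a constant graph, system \eqref{eq:H} satisfies the HBC.
\end{lemma}

\begin{proof}
Sets $C$ and $D$ are closed, and the graph of $G$ is a finite union of compact sets. Map $U$ inherits the required properties from the Krasovskii regularization. Map $Y$ is bounded, with nonempty convex values, so it remains to show that its graph is closed. Its $i$-th component is continuous where $m_i>0$. Every $v\in Y(y)$ satisfies $-\rho\le v_i\le\rho m_i$, which gives the condition at limit points with $m_i=0$. It also satisfies $\sum_iv_i\le-\rho+\rho\sum_im_i$, because a largest timer has $v_i=-\rho$ when $y\neq\boldsymbol 0$. This gives the condition at $y=\boldsymbol 0$.
\end{proof}

\begin{proposition}
\label{prop:dwell}
There exist $\tau_D,J_0>0$ such that, for any switching graph, each solution to \eqref{eq:H} jumps at most $J_0+T/\tau_D$ times in any time interval of length $T$. Each maximal solution is defined for all $t\ge0$.
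\end{proposition}

\begin{proof}
Fix a node. After an unwinding $|\theta_i|=\pi-\delta$, and $|\dot\theta_i|\le\overline\omega+\kappa nc$, so its unwindings are at least $2\delta/(\overline\omega+\kappa nc)$ apart. A restart takes $y_i$ from $[0,\frac13]$ to $[\frac23,1]$, no jump lowers $y_i$, and $|\dot y_i|\le\rho$. Its restarts are thus at least $1/(3\rho)$ apart. Each merge enlarges $S_i$, so at most $3L-1$ merges occur without a restart. This proves the first claim.

A maximal solution with bounded time domain would then have finitely many jumps and, being Lipschitz during flows, a final state in $X$. If that state is in $D$, the solution extends by a jump. Otherwise it lies in $X\setminus D$, which is open in $X$, and there $|\theta_i|<\pi+\delta$ and $y_i>0$ for all $i$. As the largest timer decreases, a local solution of the flow inclusion remains in $X\setminus D$ for a positive time. Both cases contradict maximality.
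\end{proof}

From now on we only consider maximal solutions, of which the others are restrictions. The next proposition contains all that we need about timers and sectors. It holds for both couplings and is proved in Section~\ref{sec:pticks}.

\begin{proposition}
\label{prop:ticks}
Let $\G$ be a strongly connected switching graph. For each solution to \eqref{eq:H} there are times $t_p=t_1+(p-1)/\rho$, $p\ge1$, called \emph{ticks}, with $t_1\in(0,1/\rho]$, such that:
\begin{enumerate}
\item[(i)] all jumps in $(t_p,t_{p+1})$ are unwindings;
\item[(ii)] the states $x_p^-$ and $x_p^+$, before the first and after the last jump at time $t_p$, satisfy
\[
\Lambda(x_p^+)\le\min\{d(t_p)+4h,\ 5\pi/2\};
\]
\item[(iii)] either $\varphi$ is the same modulo $6\pi$ at $x_p^-$ and $x_p^+$, or $\Lambda(x_p^+)\le\Lambda(x_p^-)-h$.
\end{enumerate}
\end{proposition}

When following a function of $\varphi$ along a solution, we skip the intermediate states between $x_p^-$ and $x_p^+$. This is harmless, as they all have the same value of $d$.

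\section{Asymptotic stability properties}
\label{sec:as}

\subsection{Synchronization set and its stability property}

The synchronization set is the compact set
\[
\A:=\{x\in X:\ d(x)=0\},
\]
which puts no constraint on the memory of the nodes. Our main result is stated next and proved in Section~\ref{sec:lyap}.

\begin{theorem}
\label{thm:main}
Consider the edge coupling \eqref{eq:edge}, with $\sigma$ satisfying Property~\ref{pr:sigma}. There exist $\beta_\circ\in\KL$ and $\gamma_\circ\in\K$, depending only on $n$, $\sigma$ and $L$, such that for every connected undirected switching graph, every $\kappa>0$ and every $\rho\ge\kappa$, all solutions to \eqref{eq:H} satisfy
\begin{equation}
\label{eq:main}
d(x(t,\jj))\le\beta_\circ\big(d(x(0,0)),\kappa t\big)+\gamma_\circ(\Delta/\kappa),\qquad\forall(t,\jj)\in\dom x .
\end{equation}
\end{theorem}

The choice $L=8$, $\rho=\kappa$ is therefore valid for all these networks. Bound \eqref{eq:main} does not involve $\overline\omega$, so the oscillators may rotate arbitrarily fast compared with the coupling and the timers. It can be restated in terms of $|x|_\A$ and of hybrid time, which extends \cite[Thm.~2, Cor.~1 and~2]{MBPZ}.

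\begin{corollary}
\label{cor:ugas}
In the setting of Theorem~\ref{thm:main}, there exists $\gamma\in\K$ such that, for each $\rho\ge\kappa>0$, there exists $\beta\in\KL$ for which all solutions satisfy
\[
|x(t,\jj)|_\A\le\beta(|x(0,0)|_\A,t+\jj)+\gamma(\Delta/\kappa).
\]
In particular, for identical, possibly time-varying, frequencies ($\Delta=0$), set $\A$ is UGAS for every $\kappa>0$.
\end{corollary}

\begin{proof}
Function $d$ is continuous on the compact set $X$ and vanishes exactly on $\A$. Hence $\alpha_1(|x|_\A)\le d(x)\le\alpha_2(|x|_\A)$ for some $\alpha_1,\alpha_2\in\K_\infty$, and \eqref{eq:main} gives
\[
|x(t,\jj)|_\A\le\alpha_1^{-1}\big(2\beta_\circ(\alpha_2(|x(0,0)|_\A),\kappa t)\big)+\alpha_1^{-1}\big(2\gamma_\circ(\Delta/\kappa)\big).
\]
By Proposition~\ref{prop:dwell}, $t\ge\max\{0,t+\jj-J_0\}/(1+1/\tau_D)$, and the result follows.
\end{proof}

Under the HBC, a compact UGAS set is robustly $\KL$ asymptotically stable \cite[Thm.~7.21]{GST}. By Lemma~\ref{lem:hbc}, this applies to $\A$ when the graph is constant and $\Delta=0$. The robustness margin may depend on the graph.

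\subsection{Cyclic graphs and the role of the ticks}

Consider the triangle of \cite[Sec.~5.2]{MBPZ}, with $\omega=\boldsymbol 0$ and $\theta=(-\frac{2\pi}3,0,\frac{2\pi}3)$, at which the rule of \cite{MBPZ} stalls. Take $\sigma(s)=s$. If $k=(0,0,0)$, the lifted mismatches along the cycle are $\frac{2\pi}3,\frac{2\pi}3,-\frac{4\pi}3$. Then $u=(\frac{4\pi}3,0,-\frac{4\pi}3)$ and the phases approach each other. If $k=(0,1,2)$, the mismatches are $\frac{8\pi}3,\frac{8\pi}3,\frac{2\pi}3$ and $u=\boldsymbol 0$, so the counters alone do not solve the problem. In this case $\Lambda=\frac{10\pi}3$, and the counters must have changed by the end of the first tick. From then on $\Lambda<3\pi$, so the lifted mismatches add up to zero along the cycle.

The symmetry argument of \cite{Angluin} shows why an anonymous rule cannot simply select a spanning tree. On a cycle with four nodes, give opposite nodes the same initial state and frequency. They are not adjacent, so their jumps can be executed in pairs and the symmetry can persist. Any set of edges selected from the states is then invariant under the half-turn. It has an even number of elements, whereas a spanning tree has three.

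\subsection{A Lyapunov-like function and its properties}
\label{sec:lyap}

When $\Lambda(x)<3\pi$, let $z$ be an optimal $6\pi$-lift of $\varphi$ and $\bar z$ the mean of its entries. The quantity
\[
V(x):=\sum_{i\in\V}(z_i-\bar z)^2
\]
does not depend on the choice of $z$.

\begin{lemma}
\label{lem:V}
If $d(x)+\Lambda(x)<2\pi$, and in particular if $\Lambda(x)<\pi$, then $\Lambda(x)=d(x)$. If $\Lambda(x)<3\pi$, then $\Lambda(x)^2/2\le V(x)\le n\Lambda(x)^2/4$.
\end{lemma}

\begin{proof}
Let $z$ and $z'$ be optimal $6\pi$- and $2\pi$-lifts of $\varphi$. The vector $z-z'\in2\pi\Z^n$ has range at most $d+\Lambda$. If this is less than $2\pi$, it is a multiple of $\boldsymbol 1$, so $\Lambda=d$. For the lower bound on $V$, keep only the largest and the smallest $z_i$. For the upper bound, replace $\bar z$ by their midpoint, which cannot decrease the sum.
\end{proof}

Define $\chi\in\K_\infty$ by $\chi(s):=\frac{2s}{n}\alpha(\frac sn)$. The next two propositions, proved in Sections~\ref{sec:pflow} and~\ref{sec:pcapture}, bound the variations during flows and show that all solutions come close to $\A$ in a uniform time.

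\begin{proposition}
\label{prop:flow}
In the setting of Theorem~\ref{thm:main}, almost everywhere during flows,
\begin{subequations}
\begin{align}
&|\dot d|\le\Delta+2\kappa nc, \label{eq:f1}\\
&\dot d\le\Delta+2\kappa n\,d &&\text{if } d<\pi, \label{eq:f2}\\
&\dot\Lambda\le\Delta,\qquad \dot V\le\tfrac n2\Delta\Lambda-\kappa\chi(d) &&\text{if }\Lambda<3\pi. \label{eq:f3}
\end{align}
If moreover $\sigma\ge\mu>0$ on $(0,\pi]$, then
\begin{equation}
\label{eq:f4}
\dot V\le\big(\tfrac n2\Delta-2\kappa\mu\big)\Lambda\qquad\text{if }\Lambda<\pi .
\end{equation}
\end{subequations}
\end{proposition}

\begin{proposition}
\label{prop:capture}
In the setting of Theorem~\ref{thm:main}, there exist $\varepsilon_0,\tau_0>0$, depending only on $n$, $\sigma$ and $L$, such that the following holds when $\Delta/\kappa\le\varepsilon_0$. Each solution has a first tick $t_\star$ at which $d<1/\sqrt n$. It satisfies $\kappa t_\star\le\tau_0$, and $V<1/4$ right after it. Moreover, a tick reached with $\Lambda<\pi$ leaves $\varphi$ unchanged modulo $6\pi$.
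\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon:=\Delta/\kappa$. Decrease $\varepsilon_0$ so that $n^2\varepsilon_0/2\le\alpha(n^{-3/2})$. Then
\[
g(\varepsilon):=n\,\alpha^{-1}(n^2\varepsilon/2)
\]
is well defined and at most $1/\sqrt n$ on $[0,\varepsilon_0]$. We first assume $\varepsilon\le\varepsilon_0$.

\emph{Behavior after $t_\star$.} Let $\xi:=2\sqrt{V/n}$. As long as $V<1$, Lemma~\ref{lem:V} gives $\Lambda=d<\pi$ and $\xi\le d\le\sqrt n\,\xi$, and neither unwindings nor ticks change $V$. If in addition $\xi\ge g(\varepsilon)$, then
\[
\tfrac n2\Delta d=\kappa\,\tfrac dn\,\alpha\big(g(\varepsilon)/n\big)\le\tfrac\kappa2\chi(d),
\]
so \eqref{eq:f3} yields $\dot V\le-\frac\kappa2\chi(\xi)$. Since $V<1/4$ after $t_\star$ and $ng(\varepsilon)^2/4\le1/4$, we have $V\le1/4$ at all later times. Moreover, if $\xi(t)>g(\varepsilon)$ at some $t>t_\star$, then $\xi$ is decreasing on $[t_\star,t]$, and integration gives $\frac\kappa2(t-t_\star)\chi(\xi(t))\le\frac14$. Therefore
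\begin{equation}
\label{eq:after}
d(t)\le\sqrt n\,g(\varepsilon)+\sqrt n\,\min\Big\{d(t_\star),\ \chi^{-1}\Big(\frac1{2\kappa(t-t_\star)}\Big)\Big\},\qquad\forall t>t_\star .
\end{equation}

\emph{Uniform convergence.} Let $\lambda(\tau):=2\pi$ for $\tau\le\tau_0$, and $\lambda(\tau):=\min\{2\pi,\sqrt n\,\chi^{-1}(1/(2\tau-2\tau_0))\}$ for $\tau>\tau_0$. This function is positive, continuous, nonincreasing, and tends to zero. From $d<2\pi$, $\kappa t_\star\le\tau_0$ and \eqref{eq:after},
\begin{equation}
\label{eq:attr}
d(t)\le\lambda(\kappa t)+\sqrt n\,g(\varepsilon),\qquad\forall t\ge0 .
\end{equation}

\emph{Uniform stability.} Let $b:=e^{2n}(d(0)+\varepsilon)$. If $b<1/\sqrt n$, then \eqref{eq:f2}, Gr\"onwall's inequality and $\kappa t_1\le1$ give $d(t)\le b$ on $[0,t_1]$. Thus $t_\star=t_1$, and \eqref{eq:after} gives $d(t)\le\sqrt n\,(b+g(\varepsilon))$ for all $t\geq0$. If $b\ge1/\sqrt n$, then $d(t)<2\pi\le2\pi\sqrt n\,b$. In both cases, with $K:=2\pi\sqrt n\,e^{2n}$,
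\begin{equation}
\label{eq:stab}
d(t)\le Kd(0)+K\varepsilon+\sqrt n\,g(\varepsilon),\qquad\forall t\ge0 .
\end{equation}

The minimum of two nonnegative numbers is at most their geometric mean. Hence \eqref{eq:attr} and \eqref{eq:stab} imply \eqref{eq:main} with
\[
\beta_\circ(s,\tau):=\sqrt{Ks\lambda(\tau)},\qquad \gamma_\circ(\varepsilon):=\Big(K+\frac{2\pi}{\varepsilon_0}\Big)\varepsilon+\sqrt n\,g(\min\{\varepsilon,\varepsilon_0\}).
\]
Finally, if $\varepsilon>\varepsilon_0$, then $\gamma_\circ(\varepsilon)>2\pi$ and \eqref{eq:main} holds trivially.
\end{proof}

\begin{remark}
The constants above are conservative. The proof also shows that, for $\Delta/\kappa\le\varepsilon_0$, we have $\Lambda<\pi$ after $t_\star$. From then on, the phases follow the ordinary diffusive dynamics, in which $\sigma$ acts on the shortest angular mismatch of every edge. In particular, no edge is discarded.
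\end{remark}

\section{Prescribed finite-time synchronization properties}
\label{sec:ft}

If $\sigma$ is discontinuous at the origin, then $\sigma\ge\mu$ on $(0,\pi]$ for some $\mu>0$, as observed in \cite{MBPZ}. Indeed, its right limit at $0$ is then positive, and $\sigma\ge\alpha$. This removes the residual error in \eqref{eq:main}.

\begin{theorem}
\label{thm:ft}
In the setting of Theorem~\ref{thm:main}, let $\sigma$ be discontinuous at the origin. For each $T>0$ there exists $\kappa^\star$, depending only on $T$, $\Delta$, $n$, $\sigma$ and $L$, such that for $\rho\ge\kappa\ge\kappa^\star$ all solutions to \eqref{eq:H} satisfy $x(t,\jj)\in\A$ whenever $t\ge T$.
\end{theorem}

\begin{proof}
Let $\tau_1:=\tau_0+\sqrt n/(2\mu)$ and $\kappa^\star:=\max\{\Delta/\varepsilon_0,\ n\Delta/(2\mu),\ \tau_1/T\}$. By Proposition~\ref{prop:capture}, $\sqrt V<1/2$ after a tick $t_\star\le\tau_0/\kappa$. As long as $V<1$, we have $\Lambda<\pi$, the ticks do not change $V$, and \eqref{eq:f4} gives $\dot V\le-\kappa\mu\Lambda\le-2\kappa\mu\sqrt{V/n}$. Thus $\sqrt V$ decreases at rate at least $\kappa\mu/\sqrt n$ until it vanishes, and then remains zero. This happens no later than $\tau_1/\kappa\le T$.
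\end{proof}

This gain depends on the number of nodes, and so does the one in \cite{MBPZ}. For $\sigma=\sign$ on a path, the sufficient gain in the proof of \cite[Lemma~10]{MBPZ} is $(n-1)\Delta/(1-\cos(\pi/n))$, which is of order $n^3\Delta$. The relay coupling removes this dependence and allows directed links.

\begin{theorem}
\label{thm:relay}
Consider the relay coupling \eqref{eq:relay}, with $2\kappa>\Delta$ and $\rho>0$, and let $\eta:=8\pi/L+4\kappa/\rho$. For every $n\ge2$ and every strongly connected switching graph, all solutions to \eqref{eq:H} satisfy
\begin{equation}
\label{eq:relaybound}
d(x(t,\jj))\le\max\big\{0,\ d(x(0,0))+\eta-(2\kappa-\Delta)t\big\},\qquad\forall(t,\jj)\in\dom x .
\end{equation}
In particular, $x(t,\jj)\in\A$ whenever $t\ge(2\pi+\eta)/(2\kappa-\Delta)$.
\end{theorem}

\begin{proof}
By \eqref{eq:lip}, $d(t)\le d(0)+(2\kappa+\Delta)t=d(0)+4\kappa t-(2\kappa-\Delta)t$. Since $t_1\le1/\rho$, this proves \eqref{eq:relaybound} on $[0,t_1]$. Together with Proposition~\ref{prop:ticks}(ii), it also gives
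\begin{equation}
\label{eq:L1}
\Lambda(x_1^+)\le\min\{d(0)+\eta-(2\kappa-\Delta)t_1,\ 5\pi/2\}.
\end{equation}

Consider a flowing state with $0<\Lambda<3\pi$, and an optimal $6\pi$-lift $z$. Near this state, $\langle\varphi_j-\varphi_i\rangle=z_j-z_i$ is continuous in $\theta$. The nodes where $z$ is maximal form a proper subset of $\V$, so one of them, say $i$, has a neighbour outside it. The sum in \eqref{eq:relay} is then negative, and $u_i=-1$ for every $u\in U(x)$. Likewise, $u_{i'}=1$ at some node $i'$ where $z$ is minimal. By \eqref{eq:max}, at almost all such times,
\[
\dot\Lambda=(\omega_i-\kappa)-(\omega_{i'}+\kappa)\le-(2\kappa-\Delta).
\]
After $t_1$, neither unwindings nor ticks increase $\Lambda$. Hence $\Lambda$ stays below $3\pi$, and $\Lambda\le\max\{0,\Lambda(x_1^+)-(2\kappa-\Delta)(t-t_1)\}$. We conclude using \eqref{eq:L1} and $d\le\Lambda$.
\end{proof}

The margin $\eta$ can be made arbitrarily small through $L$ and $\rho$, without any information on the network. Up to this margin, no controller with the same amplitude can guarantee more than \eqref{eq:relaybound}.

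\begin{proposition}
\label{prop:lower}
Let $\kappa':=\max\{0,\kappa-\Delta/2\}$. Consider any feedback of the phases with $|u_i|\le1$, possibly centralized and dynamic, and any initial condition from which it has a solution on $[0,\infty)$ when driving $\dot\theta=\kappa'u$. Then there exists a measurable $\omega:[0,\infty)\to\Omega$ such that its closed loop with \eqref{eq:plant} has a solution from that initial condition satisfying
\[
d(t)\ge d(0)-\max\{0,2\kappa-\Delta\}\,t,\qquad\forall t\ge0 .
\]
\end{proposition}

\begin{proof}
Let $(\theta,u)$ be the solution with $\dot\theta=\kappa'u$, and set $\omega(t):=-(\kappa-\kappa')u(t)$. Then $|\omega_i|\le\Delta/2$, so $\omega(t)\in\Omega$, and the same pair solves \eqref{eq:plant}. Since $\ran(\dot\theta)\le2\kappa'$, the bound follows from \eqref{eq:lip}.
\end{proof}

Thus synchronization cannot be guaranteed if $2\kappa\le\Delta$, and otherwise not before time $d(0)/(2\kappa-\Delta)$. The rule of Theorem~\ref{thm:relay} achieves it by time $(d(0)+\eta)/(2\kappa-\Delta)$.

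Theorems~\ref{thm:ft} and~\ref{thm:relay} do not assert Lyapunov stability of all of $\A$, because equal phases with inconsistent memory may separate before the first tick. Stability holds for a subset of $\A$.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:ft} or of Theorem~\ref{thm:relay}, with a constant graph, $\A$ contains a nonempty compact UGAS set.
\end{corollary}

\begin{proof}
Let $\A_\circ$ be the set of limits of sequences $x^l(t^l,\jj^l)$, where the $x^l$ are solutions and $t^l+\jj^l\to\infty$. It is nonempty and compact, and it lies in $\A$ by Proposition~\ref{prop:dwell} and the relevant theorem. It is the $\omega$-limit set of a closed ball containing $X$ in its interior. Under the HBC, if a compact set has a bounded reachable set and a nonempty $\omega$-limit set lying in its interior, then this limit set is asymptotically stable and attracts the compact set \cite[Cor.~7.7]{GST}. Global asymptotic stability of a compact set is then uniform \cite[Thm.~7.12]{GST}.
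\end{proof}

\section{Proof of Propositions~\ref{prop:ticks}, \ref{prop:flow} and~\ref{prop:capture}}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:ticks}}
\label{sec:pticks}

We first show that the timers expire together, and then describe the resulting cascade of jumps.

\begin{lemma}
\label{lem:expire}
In the setting of Proposition~\ref{prop:ticks}, no solution flows from a state with $y=\boldsymbol 0$, and each solution reaches $y=\boldsymbol 0$ by flowing at some time $t_1\in(0,1/\rho]$.
\end{lemma}

\begin{proof}
Let $\bar y:=\max_iy_i$. By \eqref{eq:max} and \eqref{eq:timer}, $\dot{\bar y}=-\rho$ at almost all flow times with $\bar y>0$. A flow starting from $y=\boldsymbol 0$ would thus keep $y=\boldsymbol 0$, contradicting $\sum_i\dot y_i\le-\rho$.

After finitely many jumps at $t=0$, the solution therefore starts flowing with $\bar y=\bar y_0\in(0,1]$. Let $t_1:=\bar y_0/\rho$, and split $[0,t_1]$ at its finitely many jump and switching times. Let $[a,b]$ be one of the resulting intervals, and assume that the solution leaves time $a$ with $\bar y=\bar y_0-\rho a$, as it does for $a=0$. Then $\bar y(t)=\bar y_0-\rho t$ along the flow on $[a,b]$.

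We claim that no timer vanishes along this flow at a time $t\in(a,b]$ with $t<t_1$. Otherwise, the vanishing timers form a nonempty proper subset of $\V$. Strong connectivity of the graph active on $[a,b)$ gives a node with $y_i(t)=0<m_i(t)$. By continuity, the right-hand side of \eqref{eq:timer} is positive on a left neighbourhood of $t$. Then $y_i<0$ on that neighbourhood, which is impossible.

Consequently, if $b<t_1$, every restart at time $b$ copies a larger timer and leaves $\bar y$ unchanged. The assumption thus carries over to the next interval. By induction, $\bar y$ reaches zero at $t_1$.
\end{proof}

\begin{lemma}
\label{lem:cascade}
In the setting of Proposition~\ref{prop:ticks}, suppose that a solution reaches $y=\boldsymbol 0$ at time $t$, with lifted phases $\varphi$. After its last jump at time $t$, we have $y=\boldsymbol 1$, $\varphi_i\in I_{s_i}$ and $S_i=S:=\{s_1,\dots,s_n\}$ for all $i$, and the lifted phases are $\varphi_i+2\pi r_S(s_i)$ modulo $6\pi$.
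\end{lemma}

\begin{proof}
Throughout the jumps at time $t$, we have $y\in\{0,1\}^n$. Each node restarts at most once, and a merge only involves nodes that have already restarted. After the last jump the solution flows. Since $\G$ is right-continuous and $C$ is closed, the final state is in the flow set of $\G(t)$. It is thus not in the interior of $D$ relative to $X$, and it has $y\ne\boldsymbol 0$ by Lemma~\ref{lem:expire}.

If $y\neq\boldsymbol 1$ at that state, there are $i$ and $j\in\N_i$ with $y_i=0$ and $y_j=1$. A restart is then enabled at all nearby states, a contradiction. So $y=\boldsymbol 1$. Similarly, if $S_j\not\subset S_i$ for some $j\in\N_i$, a merge is enabled at all nearby states. So $S_j\subset S_i$ whenever $j\in\N_i$, and by strong connectivity all the sets $S_i$ coincide. Each contains its own $s_i$ and only sectors recorded at time $t$, so they equal $S$.

Before its restart, node $i$ can only unwind, whence $\varphi_i\in I_{s_i}$. After it, the increments of $k_i$ in \eqref{eq:merge} telescope to $r_S(s_i)-r_{\{s_i\}}(s_i)=r_S(s_i)$.
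\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ticks}]
Take $t_1$ from Lemma~\ref{lem:expire}. Lemmas~\ref{lem:cascade} and~\ref{lem:table}, with $2\pi+2h\le5\pi/2$, give (ii) and (iii) for $p=1$. The right-hand side of \eqref{eq:timer} is locally Lipschitz on $(0,1]^n$. Its solution from $y=\boldsymbol 1$ is therefore $y(t)=(1-\rho(t-t_1))\boldsymbol 1$, whatever the graph. On $(t_1,t_2)$ the timers are equal and positive and the sets $S_i$ are equal, so neither restarts nor merges are enabled. This gives (i), and $y=\boldsymbol 0$ at $t_2$. The argument repeats for every $p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flow}}
\label{sec:pflow}

Inequality \eqref{eq:f1} follows from \eqref{eq:lip} and $|u_i|\le nc$. On $(0,3\pi)$, function $\psi$ is bounded below by the continuous function $\alpha(|\cdot|_{2\pi})$, and hence so is $\widehat\psi$. By oddness,
\begin{equation}
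\label{eq:sector}
s\,w\ge|s|\,\alpha(|s|_{2\pi})\ge|s|_{2\pi}\,\alpha(|s|_{2\pi}),\qquad\forall\,|s|<3\pi,\ \forall w\in\widehat\psi(s).
\end{equation}
Let $z(\cdot)$ be a lift with $\dot z=\dot\theta$, and let $M$ be the set of nodes where it is maximal. Average \eqref{eq:max} over $M$. The edges inside $M$ cancel because $w_{ij}=-w_{ji}$, so almost everywhere
\begin{equation}
\label{eq:top}
\frac{d}{dt}\max_iz_i\le\max_i\omega_i+\frac{\kappa}{|M|}\sum_{i\in M}\ \sum_{j\in\N_i\setminus M}w_{ij}.
\end{equation}
A symmetric inequality holds for the minimum.

\emph{Proof of \eqref{eq:f2}.} Let $z$ be an optimal $2\pi$-lift. For a term of \eqref{eq:top}, $e:=z_j-z_i\in[-d,0)$, and $\varphi_j-\varphi_i$ equals $e$ or $e\pm2\pi$ modulo $6\pi$. In the first case $w_{ij}\le0$ by \eqref{eq:sector}. In the second, $\psi$ is continuous at that point and $|w_{ij}|=|e|\le d$ by \eqref{eq:psi}. The right-hand side of \eqref{eq:top} is thus at most $\max_i\omega_i+\kappa nd$. With the symmetric bound, this gives \eqref{eq:f2}.

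\emph{Proof of \eqref{eq:f3}.} Let $z$ be an optimal $6\pi$-lift. By \eqref{eq:sector}, all the $w_{ij}$ in \eqref{eq:top} are nonpositive. With the symmetric bound, this gives $\dot\Lambda\le\Delta$. Next, let $\omega_\circ$ be the midpoint of $\min_i\omega_i$ and $\max_i\omega_i$. Summing over unordered edges,
\begin{equation}
\label{eq:Vdot}
\dot V=2\sum_i(z_i-\bar z)(\omega_i-\omega_\circ)-2\kappa\sum_{\{i,j\}}(z_j-z_i)w_{ij}.
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:V}, the first term is at most $\Delta\sqrt{nV}\le\frac n2\Delta\Lambda$. For the second, choose a spanning tree of $\G(t)$ and a $2\pi$-lift of $\theta$ whose differences on the tree edges have modulus $|\theta_j-\theta_i|_{2\pi}$. Its range is at least $d$, so some edge has $|z_j-z_i|_{2\pi}=|\theta_j-\theta_i|_{2\pi}\ge d/n$. By \eqref{eq:sector}, this edge contributes at least $\chi(d)/2$ to the last sum in \eqref{eq:Vdot}, and the other contributions are nonnegative.

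\emph{Proof of \eqref{eq:f4}.} If $\Lambda<\pi$, then $(z_j-z_i)w_{ij}\ge\mu|z_j-z_i|$ on every edge. Along a path from a minimal to a maximal node, these terms add up to at least $\mu\Lambda$. Substituting in \eqref{eq:Vdot} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:capture}}
\label{sec:pcapture}

A tick may increase $V$, but it then decreases $\Lambda$ by at least $h$, which limits the number of such ticks. To make this quantitative, let $R:=1/\sqrt n$, $\overline V:=9\pi^2n/4$ and
\[
\vartheta:=\frac{R}{2(1+2nc)},\quad \nu:=\frac{\vartheta}{2}\chi\Big(\frac R2\Big),\quad \tau_0:=2+\Big(1+\frac{3\pi}h\Big)\frac{\overline V}{\nu},\quad \varepsilon_0:=\min\Big\{\frac1{\tau_0},\frac{2\nu}{3\pi n}\Big\}.
\]
After each tick $\Lambda\le5\pi/2$, and by \eqref{eq:f3} it grows by at most $\Delta/\rho\le\varepsilon_0<1$ until the next one. Hence $\Lambda<3\pi$ and $V<\overline V$ from $x_1^+$ on.

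Let $N$ be the largest integer with $\kappa t_{N+1}\le\tau_0$. Since $\kappa/\rho\le1$, we have $N\ge1$ and $\kappa t_{N+1}>\tau_0-1$. Suppose that $d(t_p)\ge R$ for $p=1,\dots,N$. By \eqref{eq:f1}, $d\ge R/2$ on $[t_p,t_p+\vartheta/\rho]\subset[t_p,t_{p+1}]$. Integrating \eqref{eq:f3} gives
\[
V(x_{p+1}^-)-V(x_p^+)\le\frac\kappa\rho\Big(\frac{3\pi n}{2}\varepsilon_0-\vartheta\chi\Big(\frac R2\Big)\Big)\le-\frac{\kappa\nu}\rho,\qquad p=1,\dots,N.
\]
On $[t_1,t_{N+1}]$, the flows increase $\Lambda$ by at most $\varepsilon_0\tau_0\le1$ in total. By Proposition~\ref{prop:ticks}(iii), at most $(5\pi/2+1)/h<3\pi/h$ of the ticks $t_2,\dots,t_N$ modify $\varphi$. Each of these increases $V$ by at most $\overline V$, so
\[
0\le V(x_{N+1}^-)\le\Big(1+\frac{3\pi}h\Big)\overline V-\frac{N\kappa\nu}{\rho}.
\]
Thus $N\kappa/\rho\le\tau_0-2$ and $\kappa t_{N+1}=\kappa t_1+N\kappa/\rho\le\tau_0-1$, a contradiction. Therefore $t_\star$ exists and $\kappa t_\star\le\tau_0$.

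Right after $t_\star$, Proposition~\ref{prop:ticks}(ii) gives $d+\Lambda\le2d+\pi<2\pi$. By Lemma~\ref{lem:V}, $\Lambda=d<R$ and $V<1/4$. Finally, if $\Lambda(x_p^-)<\pi$, then $\Lambda(x_p^+)\ge d(t_p)=\Lambda(x_p^-)$, and the last claim follows from Proposition~\ref{prop:ticks}(iii). \qed

\section{Conclusions}

We showed that uniform global practical synchronization of leaderless heterogeneous oscillators does not require a tree. One anonymous hybrid rule, independent of the network size, achieves it on all connected undirected switching graphs. With a relay coupling, the same mechanism synchronizes all strongly connected switching digraphs in finite time, above the optimal gain threshold and with a nearly optimal settling time.

The construction relies on absolute phase measurements, instantaneous communication and connectivity at every instant. We have not treated transmission delays, digraphs that are only rooted, or graphs that are only jointly connected over time. It would also be useful to quantify how the robustness margin depends on the number of nodes.

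\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Write $\Lambda:=d_{6\pi}(\varphi)$, $\Lambda^+:=d_{6\pi}(\varphi^+)$, $d:=d_{2\pi}(\varphi)$, $\ell:=\ell(S)$ and $\ell^\star:=\ell^\star(S)$. We first show that
\begin{equation}
\label{eq:count}
(\ell-2)h\le\Lambda\le\ell h,\qquad \ell^\star h\le\min\{d+2h,\,2\pi\}.
\end{equation}
The $\varphi_i$ lie in $\ell$ consecutive sectors, so $\Lambda\le\ell h$. Let $z$ be an optimal $6\pi$-lift, and choose integers $a_i\equiv s_i$ modulo $3L$ with $z_i\in[a_ih,(a_i+1)h]$. Then $(\max_ia_i-\min_ia_i-1)h\le\Lambda$, so the $a_i$ lie among at most $\Lambda/h+2$ consecutive integers. Hence $\ell\le\Lambda/h+2$.

The same argument with an optimal $2\pi$-lift gives integers $b_i\equiv s_i$ modulo $L$ lying among at most $d/h+2$ consecutive integers. For each $a\in S$, pick a node $i$ with $s_i=a$, and $r(a)\in\Z_3$ with $a+Lr(a)\equiv b_i$ modulo $3L$. This shows that $\ell^\star\le d/h+2$. Shifting every $a\in S$ into $\{0,\dots,L-1\}$ shows that $\ell^\star\le L$, which completes the proof of \eqref{eq:count}.

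If $\ell\le\ell^\star+2$, then $\varphi^+=\varphi$ and $\Lambda^+\le(\ell^\star+2)h\le\min\{d+4h,2\pi+2h\}$. Otherwise $r_S$ is a minimizer in \eqref{eq:lstar}. Since $\varphi_i^+\in I_{s_i+Lr_S(s_i)}$, we obtain $\Lambda^+\le\ell^\star h\le\min\{d+2h,2\pi\}$, and also $\Lambda^+\le(\ell-3)h\le\Lambda-h$.
\end{proof}

\end{document}
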